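Claude

*Autonomous unpublished manuscript*

*Article*

# The Exact Minimax Risk of Private Federated Learning under Label Skew

**Abstract:** In federated learning (FL), clients often hold the same classes in very different proportions. Tan, Wu and Tao weighted such clients by Hellinger distance, added Gaussian noise, and bounded the error for smooth, strongly convex objectives. We determine the best achievable error. For all label counts, target label distributions and budgets of zero-concentrated differential privacy, the minimax excess risk without a trusted server is within absolute constants of $G^2V^*/(2\mu)$. Here $G$ bounds the gradients, $\mu$ is the strong convexity parameter, and $V^*$ is the value of an explicit convex program. In high dimension and at high accuracy the ratio tends to one, so the leading constant is optimal among all interactive protocols. We also determine, up to a logarithm, the worst-case price of keeping the labels private for a fixed target distribution.

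**Keywords:** federated learning; differential privacy; label skew; minimax risk

**MSC:** 68P27; 62C20; 90C25

## 1. Introduction

Federated learning (FL) trains a model on data that stay with the clients, while a parameter server (PS) combines their updates [1]. Differences between the clients' distributions affect convergence [2]. A common case is label skew, in which the classes look alike everywhere but occur in different proportions. Without privacy, it has been treated by importance weights on the records [3] and by client weights that trade label mismatch against effective sample size [4].

Differential privacy (DP) changes the weighting problem, because a client must scale its noise to its most heavily weighted record. Tan, Wu and Tao [5] proposed HW-DPFL, which weights each client by the Hellinger distance of its label distribution from the balanced one. Their Theorem 3 bounds the error by a geometrically decaying term plus a remainder. At a fixed step size, the remainder grows with the number of rounds. The theorem has no matching lower bound and does not identify good weights.

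Sharper results are known in related settings. Lowy and Razaviyayn [6] found the optimal IID rates up to logarithms. For heterogeneous strongly convex problems, their privacy term has an extra factor $\sqrt\kappa$, where $\kappa$ is the condition number. Gao et al. [7] reached the optimal convex rate for heterogeneous clients, again up to logarithms. Auddy et al. [8] obtained bounds matching up to logarithms for IID M-estimation with unequal sample sizes. Cai and Li [9] proved lower bounds of the right order for fully interactive protocols. Gaussian noise is known to have the best constant in high dimension within classes of additive-noise mechanisms [10,11]. To our knowledge, neither the dependence of the optimal FL risk on the label counts nor its leading constant has been published.

We make three contributions.

(1) We prove a convergence bound for weighted private FedAvg whose noise term depends on neither the number of rounds nor $\kappa$. With the right weights, it is optimal up to an absolute constant for all label counts (Theorems 2 and 4).

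(2) For a wide range of parameters we find the exact minimax risk, $(1+o(1))G^2V^*/(2\mu)$. It is attained with $O(\sqrt\kappa\log(1/V^*))$ uploads per client (Theorem 3 and Corollary 1).

(3) With $N$ clients, dimension $d$ and a fixed target distribution, hiding the labels adds at most about $N(V^*)^2/d$ to $V^*$, up to a logarithm. This term is sometimes necessary (Theorems 5 and 6).

Section 2 sets up the problem and Section 3 gives the algorithms. Sections 4 and 5 treat privacy and convergence. Section 6 works out examples, Section 7 discusses the results, and Section 8 concludes.

## 2. Preliminary

This section fixes the learning problem, the privacy notion, and the quantity that measures label skew.

### 2.1. Federated Learning

There are $N$ clients, $C$ labels and $n$ records. Client $k$ holds the records $z_i$, $i\in I_k\neq\emptyset$. Record $i$ has a fixed label $v_i$, and $n_{k,c}$ counts the records of client $k$ with label $c$. The records are independent, with $z_i\sim\mathcal P_{v_i}$ for unknown distributions $\mathcal P_1,\dots,\mathcal P_C$.

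Let $s$ be a target label distribution with $s_{\min}=\min_c s_c>0$, and let $W\subseteq\mathbb R^d$ be closed and convex. We seek the minimizer $w^*$ over $W$ of

$$F(w)=\sum_{c=1}^C s_c\,\mathbb E_{z\sim\mathcal P_c}\,\ell(w;z).\tag{1}$$

The case $C=1$ is IID data. Taking the label to be the client index gives arbitrary, unrelated client distributions.

Let $\mathcal F$ be the class of $\mu$-strongly convex, $L$-smooth functions on $\mathbb R^d$, and put $\kappa=L/\mu$.

**Assumption 1.** *Every $\ell(\cdot;z)$ belongs to $\mathcal F$, and the expectations in (1) are finite.*

**Assumption 2.** *There is a known $r\in\mathcal F$ such that $f=\ell-r$ satisfies $\|\nabla f(w;z)\|\le G$ for all $w\in W$ and all $z$.*

Regularized softmax regression with bounded features is an example. If instead $\|\nabla\ell\|\le G$ on $W$, then Assumption 2 holds with $2G$ and $r=\ell(\cdot;z_0)$ for any fixed $z_0$. We write $f_c=\mathbb E_{\mathcal P_c}f(\cdot;z)$ and $w_0=\arg\min_W r$.

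The class $\mathcal F$ is closed under averaging. For $H,H'\in\mathcal F$ with minimizers $w_H,w_{H'}$ over $W$, we use the following standard facts.

- **(F1)** The map $w\mapsto w-\eta\nabla H(w)$ is $(1-\eta\mu)$-Lipschitz for $0<\eta\le1/L$.
- **(F2)** The map $\nabla H-\nabla H'$ is $(L-\mu)$-Lipschitz.
- **(F3)** On $W$ we have $H(w)-H(w_H)\ge\frac\mu2\|w-w_H\|^2$. Also, $\mu\|w_H-w_{H'}\|\le\|\nabla H(w_{H'})-\nabla H'(w_{H'})\|$.
- **(F4)** If $H-r$ is $G'$-Lipschitz on $W$, then $H(w_0)-H(w_H)\le\max_x(G'x-\frac\mu2x^2)=G'^2/(2\mu)$.

### 2.2. Differential Privacy

In a *protocol*, each client message depends on that client's data, its private coins and the earlier messages. The transcript $\Pi$ contains all messages and the coins of the PS, and it determines the output. Any finite number of rounds and any reuse of data are allowed.

Two datasets are *neighbors* if one arises from the other by replacing a record with a blank $\perp$, for which $f(\cdot;\perp)=0$. This is the zero-out form of add/remove adjacency [12].

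**Definition 1** (zero-concentrated DP, zCDP [13]). *A protocol is private with budgets $\rho_1,\dots,\rho_N>0$ if the following holds for every $k$. Whenever two neighbors differ at client $k$, the Rényi divergence of each order $\alpha>1$ between the two laws of $\Pi$ is at most $\alpha\rho_k$.*

**Lemma 1** ([13]). *Adding $\mathcal N(0,\sigma^2I)$ to a statistic of $L_2$-sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP. Budgets add under adaptive composition. A $\rho$-zCDP mechanism is $4\rho$-zCDP for datasets two steps apart, and it is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.*

Until Section 5.4 the labels are public and the rest of each record is protected. In the *hidden-label model*, only the sizes $|I_k|$ are public, and blanking a record also erases its label.

For public labels, the minimax risk is

$$\mathcal R^*=\sup_{W,\ell,r}\ \inf_{\text{private protocols}}\ \sup_{\mathcal P_1,\dots,\mathcal P_C}\big[\mathbb EF(\text{output})-F(w^*)\big],$$

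where $(W,\ell,r)$ ranges over the problems satisfying Assumptions 1 and 2.

### 2.3. Impact of Non-IID Data

A *weight table* $a=(a_{k,c})\ge0$ gives record $i\in I_k$ the weight $a_i=a_{k,v_i}$. It is *admissible* if $\sum_ia_i\le1$. Put

$$B_k=\frac d{2\rho_k},\qquad b_k=\max_ca_{k,c},\qquad e_c=s_c-\sum_kn_{k,c}a_{k,c}.$$

The *cost* of the table is

$$V(a)=\beta^2+Q+P,\qquad \beta=\|e\|_1,\quad Q=\sum_ia_i^2,\quad P=\sum_kB_kb_k^2.\tag{2}$$

The three terms measure label mismatch, sampling error and privacy noise. Let $V^*=\min_aV(a)$. A table of total mass $t=\sum_i a_i$ costs at least $(1-t)^2+t^2/n$, and $V(0)=1$. Hence $1/(n+1)\le V^*\le1$.

**Lemma 2** (Optimal weights). *There is a vector $\lambda^*\in[s_{\min}/(n+1),1]^C$ with the following properties. Let $b_k^*$ be the solution $b$ of*

$$\sum_cn_{k,c}(\lambda_c^*-b)_+=B_kb.\tag{3}$$

*Then the table $a^*_{k,c}=\min\{\lambda^*_c,b^*_k\}$ is admissible and has cost $V^*$. Moreover, $\|\lambda^*\|_\infty=\beta^*$ and $\langle s,\lambda^*\rangle=V^*$, where stars denote quantities evaluated at $a^*$.*

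See Appendix A for the proof. Each label thus has a weight, and each client caps these weights at its own level. Capped weights also arise in mean estimation with unequal budgets [14].

We write $\omega=(\beta^*)^2/V^*\in(0,1]$ for the share of the cost due to label mismatch. Since $V^*=\langle s,\lambda^*\rangle\ge s_{\min}\beta^*$,

$$\omega\le V^*/s_{\min}^2.\tag{4}$$

## 3. System Model

This section describes two algorithms that use an admissible table $a$. Define

$$\tau_k=\sum_{i\in I_k}a_i,\qquad \hat F_k=r+\frac1{\tau_k}\sum_{i\in I_k}a_if(\cdot;z_i),\qquad g_k=\sum_{i\in I_k}a_i\nabla f(\cdot;z_i),$$

with $\hat F_k=r$ if $\tau_k=0$. The PS acts as party $0$, with $\tau_0=1-\sum_{k\ge1}\tau_k$ and $\hat F_0=r$. Each $\hat F_k$ belongs to $\mathcal F$, even if some records are blank. So does

$$\hat F=\sum_{k\ge0}\tau_k\hat F_k=r+\sum_ia_if(\cdot;z_i).$$

Client $k$ *releases* a vector with *scale* $S$ and *share* $p$ by uploading it with fresh noise $\mathcal N\big(0,\frac{S^2b_k^2}{2p\rho_k}I\big)$. The sum of the $N$ noise vectors has second moment

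$$S^2P/p.\tag{5}$$

A *cycle* consists of one upload from each client, during which the PS keeps its model fixed. If the PS chooses $M$ clients per round, a cycle takes $\lceil N/M\rceil$ rounds. If they are sampled uniformly, as in [5], a cycle outlasts $j$ rounds with probability at most $Ne^{-jM/N}$. Its expected length is then at most $1+(N/M)(1+\ln N)$.

> **Algorithm 1: Label-weighted private FedAvg**
>
> **Input:** $T$ cycles, $E$ local steps, and a step size with $\eta E\le1/(2L)$. If $W\ne\mathbb R^d$, take $E=1$. Set $\alpha=\mu\eta E/2$ and $\bar w_0=w_0$.
>
> For $t=1,\dots,T$:
> 1. Each party $k\ge0$ sets $y_0^k=w_{t-1}$ and $y^k_{j+1}=y^k_j-\eta\nabla\hat F_k(y^k_j)$ for $0\le j<E$.
> 2. Each client releases $\tau_ky^k_E$ with scale $\eta EG$ and share $p_t=\frac\alpha2(1-\frac\alpha2)^{T-t}$.
> 3. The PS adds $\tau_0y_E^0$ to the sum of the uploads and projects onto $W$ to get $w_t$. It sets $\bar w_t=(1-\alpha)\bar w_{t-1}+\alpha w_t$.
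>
> **Output:** $\bar w_T$.

Spending more of the budget on later iterations follows [15], and the exponential averaging follows [16].

The second algorithm uses a form of Nesterov's method [17], which we call ACC. Put $q=\kappa^{-1/2}$ and $x_0=\xi_0=w_0$. For $0\le j<R$, ACC obtains a gradient estimate $\tilde g_j$ at $y_j=(x_j+q\xi_j)/(1+q)$ and sets

$$\xi_{j+1}=\operatorname{proj}_W\Big((1-q)\xi_j+qy_j-\frac q\mu\tilde g_j\Big),\qquad x_{j+1}=(1-q)x_j+q\xi_{j+1}.$$

It returns $x_R$. All these points lie in $W$.

> **Algorithm 2: Anchored label-weighted training**
>
> **Input:** $R\ge1$ and $0<\gamma\le1/4$.
>
> 1. Run ACC. At a query $y$, each client releases $g_k(y)$ with scale $G$ and share $\gamma/R$. The estimate is $\nabla r(y)$ plus the sum of the uploads. Call the result $u$.
> 2. Each client releases $g_k(u)$ with scale $G$ and share $1-2\gamma$. Write the sum as $\sum_kg_k(u)+Z$.
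> 3. Run ACC again. At a query $y$, each client releases $g_k(y)-g_k(u)$ with scale $L\|y-u\|$ and share $\gamma/R$. The estimate is $\nabla r(y)$ plus the sum of these uploads plus the sum from Step 2.
>
> **Output:** the result of Step 3.

Step 3 minimizes $\hat F+\langle Z,\cdot\rangle$. It therefore imitates objective perturbation [18] without a trusted server. The low sensitivity of gradient differences was exploited earlier in [19].

## 4. Privacy Analysis

This section bounds the sensitivity of each upload and then composes the uploads.

### 4.1. $L_2$-Norm Sensitivity

**Lemma 3.** *Given the earlier messages, every vector that client $k$ releases with scale $S$ has sensitivity at most $Sb_k$.*

**Proof of Lemma 3.** Blanking record $i$ changes $g_k$ by at most $a_iG$ on $W$. By (F2), it changes $g_k(y)-g_k(u)$ by at most $a_iL\|y-u\|$. In Algorithm 1, (F1) shows that each local step increases the distance between the two values of $\tau_ky_j^k$ by at most $\eta a_iG$. Finally, $a_i\le b_k$. □

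### 4.2. The Total Privacy Loss

**Theorem 1.** *Algorithms 1 and 2 are private with budgets $\rho_k$. For any public table, Algorithm 2 and Algorithm 1 with $E=1$ can also be run privately in the hidden-label model.*

**Proof of Theorem 1.** By Lemmas 1 and 3, a release with share $p$ costs client $k$ at most $p\rho_k$. The shares sum to at most one. Given the earlier messages, the other parties' messages do not depend on the data of client $k$.

For hidden labels, note that $a_i\le b_k$ whatever the label is, and that Algorithm 2 never uses $\tau_k$. In Algorithm 1 with $E=1$, the clients release $-\eta g_k(w_{t-1})$ and the PS adds $w_{t-1}-\eta\nabla r(w_{t-1})$. This gives the same iterates without using $\tau_k$. □

## 5. Convergence Analysis

This section proves two upper bounds and a matching lower bound, and then treats hidden labels. Assumptions 1 and 2 hold throughout.

### 5.1. Convergence for All Parameters

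For Algorithm 1, let $\hat w=\arg\min_W\hat F$ and $h=\eta E$, and put

$$\Delta_t=\hat F(w_t)-\hat F(\hat w),\qquad \Phi_t=\frac{\|w_t-\hat w\|^2}{2h}+\frac{\Delta_t}3,\qquad \Psi=L\eta^2E(E-1)G^2.$$

**Lemma 4** (One cycle). *For every dataset,*

$$\mathbb E\big[\tfrac23\Delta_t+\Phi_t\big]\le(1-\alpha)\,\mathbb E\Phi_{t-1}+hG^2P/p_t+\Psi/2.$$

See Appendix B for the proof.

**Theorem 2.** *For every admissible table, Algorithm 1 satisfies*

$$\mathbb EF(\bar w_T)-F(w^*)\le\frac{2G^2}\mu\Big(1-\frac{\mu\eta E}2\Big)^T+\frac{24G^2}\mu V(a)+\frac32L\eta^2E(E-1)G^2.\tag{6}$$

**Proof of Theorem 2.** *Training error.* The point $\bar w_T$ is the average of the $w_t$ with weights $\alpha(1-\alpha)^{T-t}$ for $t\ge1$ and $(1-\alpha)^T$ for $t=0$. Since $\alpha\le1/4$, (F3) and (F4) give $\Delta_0+\frac32\alpha\Phi_0\le2\Delta_0\le G^2/\mu$. Since $1-\alpha\le(1-\alpha/2)^2$, we have $\sum_t(1-\alpha)^{T-t}/p_t\le4/\alpha^2$.

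Multiply Lemma 4 by $\frac32\alpha(1-\alpha)^{T-t}$ and sum over $t$. The terms $\Phi_t$ telescope, and convexity gives

$$\mathbb E\big[\hat F(\bar w_T)-\hat F(\hat w)\big]\le\frac{G^2}\mu(1-\alpha)^T+\frac{12G^2P}\mu+\frac34\Psi.\tag{7}$$

*Stability.* We argue as in [20]. Replace $z_i$ by an independent copy, keep the same noise, and mark the new run with primes. Within a cycle, let $\delta_j=\sum_k\tau_k\|y_j^k-y_j'^k\|$. By (F1),

$$\delta_{j+1}\le(1-\eta\mu)\delta_j+2\eta Ga_i.$$

Also $\delta_0=\|w_{t-1}-w'_{t-1}\|$ and $\|w_t-w_t'\|\le\delta_E$. By induction all these distances are at most $2Ga_i/\mu$, and hence so is $\|\bar w_T-\bar w_T'\|$. Therefore

$$\mathbb E\big[f_{v_i}(\bar w_T)-f(\bar w_T;z_i)\big]=\mathbb E\big[f(\bar w'_T;z_i)-f(\bar w_T;z_i)\big]\le2G^2a_i/\mu.$$

*Population error.* We have

$$F-\hat F=\sum_ia_i\big(f_{v_i}-f(\cdot;z_i)\big)+\sum_ce_cf_c.\tag{8}$$

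The first sum has mean zero at $w^*$ and mean at most $2G^2Q/\mu$ at $\bar w_T$. Between these two points, the second sum changes by at most

$$\beta G\|\bar w_T-w^*\|\le\frac{\beta^2G^2}\mu+\frac12\big(F(\bar w_T)-F(w^*)\big).$$

Add these bounds to (7), use $\hat F(\hat w)\le\hat F(w^*)$, and rearrange to get (6). □

With $a_i=1/n$, inequality (7) bounds the error on the empirical objective studied in [5]. With $a=a^*$, $E=1$, $\eta=1/(2L)$ and $T\ge4\kappa\ln(2/V^*)$, the bound (6) is at most $25G^2V^*/\mu$.

### 5.2. The Leading Constant

**Lemma 5** (One accelerated step). *Let $H\in\mathcal F$. Suppose ACC receives $\tilde g_j=\nabla H(y_j)+\zeta_j$, where $\zeta_j$ has mean zero given the past. Put $\mathcal E_j=H(x_j)-H(w_H)+\frac\mu2\|\xi_j-w_H\|^2$. Then*

$$\mathbb E\mathcal E_{j+1}\le(1-q)\,\mathbb E\mathcal E_j+\mathbb E\|\zeta_j\|^2/L.$$

**Lemma 6.** *In Algorithm 2, let $H=\hat F+\langle Z,\cdot\rangle$ and $\psi=\nabla H-\nabla F$. If $V\ge V(a)$, then*

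$$\big(\mathbb E\|\psi(w_H)\|^2\big)^{1/2}\le(1+4\kappa\sqrt V)\,G\sqrt{V/(1-2\gamma)}.$$

These lemmas are proved in Appendices B and C.

**Theorem 3.** *Let $a$ be admissible, $V\ge V(a)$ and $\Lambda=1+|\ln V|$. Suppose that*

$$\gamma:=4(\kappa^3\Lambda^2V)^{1/4}\le1/4.$$

*With $R=\lceil4\sqrt\kappa\,\Lambda\rceil$, Algorithm 2 uses $2R+1$ cycles, and its output satisfies*

$$\mathbb EF(x_R)-F(w^*)\le(1+4\gamma)^2\,\frac{G^2V}{2\mu}.\tag{9}$$

**Proof of Theorem 3.** The hypotheses give $V<1$, $R/q\le5\kappa\Lambda$, $(1-q/2)^R\le V^2$ and $\mathbb E\|Z\|^2\le2G^2V$. Let $H$ and $\psi$ be as in Lemma 6.

*The anchor.* Given the data, apply Lemma 5 to $\hat F$ in Step 1. Facts (F3) and (F4) give $\mathcal E_0\le G^2/\mu$. By (5),

$$\mathbb E[\hat F(u)-\hat F(\hat w)]\le\frac{G^2V^2}\mu+\frac{RG^2V}{\gamma Lq}\le\frac{6\Lambda G^2V}{\gamma\mu}.$$

By (F3), $\|\hat w-w_H\|\le\|Z\|/\mu$. Consequently

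$$D^2:=\mathbb E\|u-w_H\|^2\le\frac{24\Lambda G^2V}{\gamma\mu^2}+\frac{4G^2V}{\mu^2}\le\frac{25\Lambda G^2V}{\gamma\mu^2}.$$

*The second run.* Given the data and Steps 1 and 2, Step 3 runs ACC on $H$. The noise has conditional second moment at most $L^2\|y_j-u\|^2RV/\gamma$. Since $y_j$ is a convex combination of $x_j$ and $\xi_j$,

$$\|y_j-u\|^2\le4\mathcal E_j/\mu+2\|u-w_H\|^2.$$

Lemma 5 now gives

$$\mathbb E\mathcal E_{j+1}\le\Big(1-q+\frac{4\kappa RV}\gamma\Big)\mathbb E\mathcal E_j+\frac{2LRVD^2}\gamma.$$

Here $4\kappa RV/\gamma\le20q\kappa^2\Lambda V/\gamma\le q/2$. By (F3) and (F4), $\mathbb E\mathcal E_0\le\mathbb E(G+\|Z\|)^2/\mu\le6G^2/\mu$. Unrolling the recursion and using $\kappa^3\Lambda^2V=\gamma^4/256$, we get

$$\kappa\,\mathbb E\mathcal E_R\le\frac{\kappa G^2V^2}\mu\Big(6+\frac{500\kappa^2\Lambda^2}{\gamma^2}\Big)\le4\gamma^2\,\frac{G^2V}{2\mu}.\tag{10}$$

*The excess risk.* Optimality of $w_H$ gives $\langle\nabla H(w_H),w_H-w^*\rangle\le0$. By strong convexity of $F$,

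$$F(w_H)-F(w^*)\le-\langle\psi(w_H),w_H-w^*\rangle-\frac\mu2\|w_H-w^*\|^2\le\frac{\|\psi(w_H)\|^2}{2\mu}.$$

By (F2) and $\|x_R-w_H\|^2\le2\mathcal E_R/\mu$,

$$F(x_R)-F(w_H)\le\mathcal E_R+\|\psi(w_H)\|\sqrt{2\mathcal E_R/\mu}+(\kappa-1)\mathcal E_R.$$

Adding the two bounds yields

$$F(x_R)-F(w^*)\le\Big(\frac{\|\psi(w_H)\|}{\sqrt{2\mu}}+\sqrt{\kappa\mathcal E_R}\Big)^2.$$

We have $4\kappa\sqrt V\le\gamma/16$, and $(1+\gamma/16)/\sqrt{1-2\gamma}\le1+2\gamma$ for $\gamma\le1/4$. Minkowski's inequality, Lemma 6 and (10) give (9). □

### 5.3. A Matching Lower Bound

Let $W=\mathbb R^d$, let a record consist of its label and a vector $X\in\{-1,1\}^d$, and take

$$r(w)=\frac\mu2\|w\|^2,\qquad f(w;z)=-\frac G{\sqrt d}\langle w,X\rangle.\tag{11}$$

We use the van Trees inequality [21] in the following form. Suppose the law of $\Pi$ is a finite mixture of fixed laws, with weights that are smooth and positive for $\theta\in[-\Theta,\Theta]^d$. Let $\mathcal I(\theta)$ be its Fisher information. Under the prior density $\prod_j\Theta^{-1}\cos^2(\pi\theta_j/(2\Theta))$, every estimator satisfies

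$$\frac1d\,\mathbb E\|\hat\theta-\theta\|^2\ge\Big(\frac1d\sup_\theta\operatorname{tr}\mathcal I(\theta)+\frac{\pi^2}{\Theta^2}\Big)^{-1}.\tag{12}$$

We move the class means in proportion to the dual vector $\lambda^*$, in the spirit of Donoho's hardest one-dimensional subfamilies [22]. Define

$$\chi=\min_k\frac{\max\{1,B_k\}}{1+B_k}\ \ge\ \frac12.$$

**Lemma 7.** *Let each $X_i$ have independent coordinates and mean $\lambda^*_{v_i}\theta$, where $(\beta^*)^2\|\theta\|_\infty^2\le1-1/K$ for some $K>1$. Then the transcript of every private protocol satisfies $\operatorname{tr}\mathcal I(\theta)\le dK^2V^*/\chi$.*

See Appendix D for the proof.

**Theorem 4.** *For all label counts, targets, budgets and dimensions,*

$$\mathcal R^*\ge\frac\chi{(1+5\sqrt\omega)^2}\cdot\frac{G^2V^*}{2\mu}.$$

**Proof of Theorem 4.** Use (11) and the distributions in Lemma 7. Since $\langle s,\lambda^*\rangle=V^*$, we have $w^*=GV^*\theta/(\mu\sqrt d)$. Write the output as $GV^*\hat\theta/(\mu\sqrt d)$. Its excess risk is

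$$\frac{G^2(V^*)^2}{2\mu}\cdot\frac{\|\hat\theta-\theta\|^2}d.$$

Choose $K=1+2\sqrt\omega$ and $\Theta^2=(1-1/K)/(\beta^*)^2$. The expression in parentheses in (12) is then at most

$$\frac{V^*}\chi\Big((1+2\sqrt\omega)^2+\pi^2\omega+\frac{\pi^2}2\sqrt\omega\Big)\le\frac{V^*}\chi(1+5\sqrt\omega)^2.$$

The worst-case risk is at least the Bayes risk, which proves the claim. □

Theorems 2–4 together give the main result.

**Corollary 1** (Minimax risk). *For all parameters,*

$$\frac1{72}\le\frac{\mathcal R^*}{G^2V^*/(2\mu)}\le50.$$

*Along any sequence of problems with $\max_k\rho_k/d\to0$, $\omega\to0$ and $\kappa^3V^*\ln^2(e/V^*)\to0$,*

$$\mathcal R^*=(1+o(1))\,\frac{G^2V^*}{2\mu}.\tag{13}$$

For fixed $s$ and $\kappa$ and bounded budgets, (4) shows that (13) needs only $d\to\infty$ and $V^*\to0$. There is no condition on the individual counts, or on the ratio of sampling error to privacy noise.

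### 5.4. Hidden Labels

We now compute a table privately. Assume $\rho_k\le d/2$, so that $B_k\ge1$. Fix $p,\delta\in(0,1)$ and put

$$J=1+\Big\lceil\log_{1+p}\frac{n+1}{s_{\min}}\Big\rceil,\qquad \nu=\frac2{s_{\min}}\sqrt{\frac{\ln(4NCJ^C/\delta)}{pd}},\qquad \epsilon_k=s_{\min}\nu\sqrt{B_k}.$$

> **Algorithm 3: Private choice of weights**
>
> 1. Each client uploads two copies $n'_{k,\cdot}$ and $n''_{k,\cdot}$ of its label counts, with independent $\mathcal N(0,1/(p\rho_k))$ noise on every entry. The PS sets $\bar n_{k,c}=(n'_{k,c}+\epsilon_k)_+$.
> 2. For each $\lambda$ in the grid $\{(1+p)^{-j}:0\le j<J\}^C$, let $b_k(\lambda)$ solve (3) with $\bar n,\lambda$ in place of $n,\lambda^*$. Put $P_\lambda=\sum_kB_kb_k(\lambda)^2$.
> 3. For $x\in[0,1]^C$, put $a_{k,c}=\min\{x_c,b_k(\lambda)\}$ and
> $$\hat\beta=\sum_c\Big|s_c-\sum_kn''_{k,c}a_{k,c}\Big|+\nu\sqrt{P_\lambda},\qquad U=4\hat\beta^2+\sum_{k,c}\bar n_{k,c}a_{k,c}^2+P_\lambda.$$
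>
> **Output:** $\hat a=a/(1+\hat\beta)$ and $U$, for a pair $(\lambda,x)$ minimizing $U$.

**Theorem 5.** *Algorithm 3 is private in the hidden-label model with budgets $p\rho_k$. For all label counts, with probability at least $1-\delta$, the table $\hat a$ is admissible and*

$$V(\hat a)\le U\le(1+p)^2(1+6\nu)^2\big(\sqrt{1+7\omega}+2\nu\sqrt{NV^*}\big)^2\,V^*.\tag{14}$$

**Proof of Theorem 5.** Each histogram has sensitivity one and costs $p\rho_k/2$.

*A good event.* Condition on $n'$. For fixed $\lambda$ and $c$, consider

$$\sum_k(n''_{k,c}-n_{k,c})\min\{x_c,b_k(\lambda)\}.$$

This is centered Gaussian with variance at most $2P_\lambda/(pd)$. As a function of $x_c$ it is piecewise linear and vanishes at zero, so its absolute value is largest at one of the $N$ points $b_k(\lambda)$.

Take a union bound over at most $2NCJ^C$ Gaussian variables. With probability at least $1-\delta$, all these sums have absolute value at most $s_{\min}\nu\sqrt{P_\lambda}$, and $n_{k,c}\le\bar n_{k,c}\le n_{k,c}+2\epsilon_k$ for all $k,c$. Since $Cs_{\min}\le1$ and $B_k\ge1$, every candidate table then satisfies

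$$\beta\le\hat\beta\le\beta+2\nu\sqrt{P_\lambda},\qquad Q\le\sum_{k,c}\bar n_{k,c}a_{k,c}^2\le Q+2\nu P_\lambda.\tag{15}$$

As $\sum_ia_i\le1+\beta$, the table $\hat a$ is admissible. Its label mismatch is at most $\beta+\hat\beta\le2\hat\beta$. Thus $V(\hat a)\le U$.

*A good candidate.* By Lemma 2, some grid point satisfies $\lambda^*\le\lambda\le(1+p)\lambda^*$. The solution of (3) is monotone in the counts and in $\lambda$, and homogeneous in $\lambda$. Hence

$$b_k^*\le b_k(\lambda^*)\le b_k(\lambda)\le(1+p)\,b_k(\lambda^*).$$

Using $s_{\min}\|\lambda^*\|_1\le V^*$, we also have

$$B_kb_k(\lambda^*)\le\sum_c(n_{k,c}+2\epsilon_k)(\lambda_c^*-b_k^*)_+\le B_kb_k^*+2\nu\sqrt{B_k}\,V^*.$$

It follows that

$$\sqrt{P_\lambda}\le(1+p)\big(\sqrt{P^*}+2\nu\sqrt N\,V^*\big).\tag{16}$$

By continuity, choose $x_c\in[0,\lambda_c^*]$ with $\sum_kn_{k,c}a_{k,c}=\sum_kn_{k,c}a^*_{k,c}$. Then $\beta=\beta^*$. In each cell, either $a_{k,c}=x_c$ or $a^*_{k,c}\le a_{k,c}\le x_c$. In both cases

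$$(a_{k,c}^*)^2\ge a_{k,c}^2+2x_c(a^*_{k,c}-a_{k,c}).$$

Summing with weights $n_{k,c}$ gives $Q\le Q^*$. By (15), this candidate has

$$U\le8(\beta^*)^2+Q^*+(1+6\nu)^2P_\lambda.$$

Inserting (16) and applying the triangle inequality proves (14). □

Given $\hat a$, Theorems 1–3 apply with the remaining budgets $(1-p)\rho_k$ and the known cost bound $V=U/(1-p)$.

To control the failure event, let the PS replace its output $w$ by $w_0$ whenever $r(w)-r(w_0)>G\|w-w_0\|$. This never increases $F$. A retained output has $\|w-w_0\|\le2G/\mu$, so the excess risk is always at most $5G^2/\mu$. With $\delta=(n+1)^{-2}\le(V^*)^2$, failure contributes at most $5G^2(V^*)^2/\mu$.

For fixed $s$ and $p$ we then have $\nu^2=O(\ln(2n)/d)$, with two consequences.

- If $d\ge\ln(2n)$, the risk with hidden labels is $O\Big(\frac{G^2}\mu\big(V^*+\frac{N(V^*)^2\ln(2n)}d\big)\Big)$.
- If $(1+NV^*)\ln n=o(d)$ and the conditions for (13) hold, the risk is asymptotically at most $\frac{(1+p)^2}{1-p}\mathcal R^*$. Since $p$ is arbitrary, hiding the labels does not change the leading constant.

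The next theorem shows that the additional term cannot be removed in general.

**Theorem 6.** *Let $s=(\frac12,\frac12)$, let each client hold one record with $\rho_k=1/8$, and let $400\le m\le N/2$. For the loss (11) and any private hidden-label protocol, there are labels with $V^*\le5d/m$ and class distributions for which the expected excess risk is at least*

$$\frac{G^2}{640\mu}\min\Big\{1,\frac{Nd}{m^2}\Big\}\ \ge\ \frac{G^2}{640\mu}\min\Big\{1,\frac{N(V^*)^2}{25d}\Big\}.$$

**Proof of Theorem 6.** Give each record label 2 independently with probability $m/N$. Let $X$ have independent coordinates, with mean $0$ in class 1 and mean $\theta$ in class 2. Take $\Theta^2=\frac14\min\{1,Nd/m^2\}$.

The score of record $k$ is $S_k=\mathbf 1\{v_k=2\}\varphi(X_k)$, where $\varphi(X)_j=(X_j-\theta_j)/(1-\theta_j^2)$. By (A3) in Appendix D and Jensen's inequality,

$$\operatorname{tr}\mathcal I(\theta)\le\sum_k\mathbb E\big\|\mathbb E[S_k\mid\Pi,z_{-k}]\big\|^2.$$

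Fix $z_{-k}$. Let $q_z$ be the density of $\Pi$ when $z_k=z$, and let $\bar q=\mathbb E_zq_z$. Then

$$\mathbb E[S_k\mid\Pi,z_{-k}]=\frac mN\,\mathbb E_{z\sim\mathcal P_2}\big[\varphi(X)\,q_z/\bar q\big].$$

Under $\mathcal P_2$, the coordinates of $\varphi$ are orthogonal with variance at most $4/3$. By Jensen's inequality and the two-step bound in Lemma 1,

$$\int q_z^2/\bar q\le\max_{z'}\int q_z^2/q_{z'}\le e^{8\rho_k}=e.$$

Bessel's inequality therefore gives $\operatorname{tr}\mathcal I(\theta)\le\frac{4e}3\cdot\frac{m^2}N\le d/\Theta^2$.

Write the output as $G\hat\theta/(2\mu\sqrt d)$, so that its excess risk is $\frac{G^2}{8\mu}\|\hat\theta-\theta\|^2/d$. Projecting $\hat\theta$ onto $[-\Theta,\Theta]^d$ only lowers this. After projection, $\|\hat\theta-\theta\|^2/d$ is at most $4\Theta^2$, and by (12) its mean is at least $\Theta^2/11$.

By Chebyshev's inequality, the number of class-2 records lies outside $[m/2,3m/2]$ with probability at most $4/m\le1/100$. Hence, for some labeling inside this range and some $\theta$, the mean of $\|\hat\theta-\theta\|^2/d$ is at least $\Theta^2/11-\Theta^2/25\ge\Theta^2/20$. This gives the risk bound.

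For this labeling, both classes have at least $m/2$ records. Uniform weights within each class give $V^*\le(1+4d)/m\le5d/m$. □

## 6. Examples

This section evaluates the bounds in three cases.

**(1) Equal clients.** Suppose each client has $n_0$ records and budget $\rho$, and the pooled label distribution equals $s$. Put

$$v=\frac1{Nn_0}+\frac d{2\rho Nn_0^2}.$$

By Cauchy–Schwarz, a table of total mass $t$ costs at least $(1-t)^2+t^2v$, with equality for constant tables. Thus $V^*=\omega=v/(1+v)$, and (13) becomes

$$\mathcal R^*=(1+o(1))\,\frac{G^2}{2\mu}\Big(\frac1{Nn_0}+\frac d{2\rho Nn_0^2}\Big).$$

This covers both IID data and completely unrelated clients. Heterogeneity here does not affect even the leading constant.

**(2) Hellinger weights.** Take three equal clients with label distributions $(\frac34,\frac14)$, $(\frac34,\frac14)$ and $(0,1)$. The pooled data are balanced, and we take $s=(\frac12,\frac12)$. The Hellinger distances from $s$ are about $0.185$, $0.185$ and $0.541$.

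Under full participation, the weights of [5] give class 1 a mass of about $0.304$, so $\beta>0.39$. Let $r=\frac\mu2\|w\|^2$, and let $f=\pm Gw_1$ with the sign given by the label. The minimizer of the weighted objective then has excess risk $\beta^2G^2/(2\mu)$ at every sample size, although $V^*\to0$.

**(3) Weights must depend on both client and label.** Take three classes, a balanced target and $B_k=m$. One client has counts $(0,0,m)$, and $m$ further clients each have counts $(2m,m,1)$.

- Weights that depend only on the client give class 1 twice the mass of class 2. Hence $\beta\ge1/6$ and $V\ge1/36$.
- Weights that depend only on the label, with weight $x$ on class 3, have $V\ge(\frac13-2mx)^2+m^2x^2\ge1/45$.
- The rows $(0,0,\frac1{3m})$ for the first client and $(\frac1{6m^2},\frac1{3m^2},0)$ for the others give $V\le1/(2m)$.

## 7. Discussion

The results differ from the closest work in three ways.

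(1) Compared with Theorem 3 of [5], the noise term does not grow with $T$, and the bias caused by the weights is explicit. Partial participation affects only the running time.

(2) Compared with [6–8], the public-label bounds have no logarithmic gap, hold for all label counts, and identify the leading constant.

(3) The lower bound follows the federated van Trees approach of [9], which bounds a client's information by the smaller of a sampling term and a privacy term. Lemma 7 treats the two jointly and for unequally weighted records. This is why the two errors add in (13).

The results also have limits. Assumption 1 concerns individual losses, whereas [5] assumes smoothness and strong convexity only for client averages. Our algorithms use full local gradients, and Algorithm 3 takes time exponential in $C$. The lower bounds concern zCDP rather than a single pair $(\varepsilon,\delta)$.

The exact constant is proved for zero-out adjacency. If neighbors instead differ by replacing a record with another of the same label, Theorem 4 is unchanged, because (A4) still holds by convexity of relative entropy. The upper bounds then apply with $V^*$ multiplied by at most four, by Lemma 1.

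## 8. Conclusions

The convex program (2) determines the accuracy of private, smooth, strongly convex FL under label skew. It does so within absolute constants for all parameters, and exactly in the regime of (13). Its solution assigns a weight to each label and a cap to each client. For a fixed target, the labels can be hidden at no asymptotic cost when $(1+NV^*)\ln n=o(d)$, but not always when $NV^*\gg d$. The exact constant remains open for nonsmooth losses and when $\omega$ does not vanish.

## Appendix A

**Proof of Lemma 2.** Relax (2) by allowing an arbitrary real weight $a_i$ for each record, with $b_k=\max_{i\in I_k}|a_i|$. The relaxed cost is finite, convex and coercive. At a minimizer, the subdifferential sum rule gives a vector $\lambda^*\in\partial(\frac12\|\cdot\|_1^2)(e)$ such that, for each $k$, the weights $(a_i)_{i\in I_k}$ minimize

$$\frac12\sum_{i\in I_k}(a_i-\lambda^*_{v_i})^2+\frac{B_k}2\max_{i\in I_k}a_i^2.$$

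Thus $a_i$ is $\lambda_{v_i}^*$ clipped to $[-b,b]$, where $\sum_{i\in I_k}(|\lambda^*_{v_i}|-b)_+=B_kb$. The subgradient condition says that $|\lambda_c^*|\le\beta$, and that $\lambda_c^*=\beta\operatorname{sign}(e_c)$ whenever $e_c\ne0$.

If $\lambda_c^*\le0$, all weights in class $c$ are nonpositive. Then $e_c\ge s_c>0$, so $\lambda_c^*=\beta>0$, a contradiction. Hence $\lambda^*>0$. This implies $a\ge0$, $\beta>0$ and $e\ge0$. Therefore $\sum_ia_i=1-\beta\le1$ and $\|\lambda^*\|_\infty=\beta\le1$.

The weights come from the table $\min\{\lambda_c^*,b_k^*\}$. Its row maxima $b_k^*$ are attained on actual records, so it has the optimal relaxed cost. From $e_c\le\lambda_c^*$ and $a_i\le\lambda^*_{v_i}$ we get $s_c\le(n+1)\lambda_c^*$.

Finally, $\lambda^*_{v_i}=a_i^*+(\lambda^*_{v_i}-b_k^*)_+$ for $i\in I_k$. By (3),

$$\langle s,\lambda^*\rangle=\langle e,\lambda^*\rangle+\sum_i\lambda_{v_i}^*a_i^*=(\beta^*)^2+Q^*+P^*=V^*.\qquad\square$$

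Put $V_k=\sum_{i\in I_k}(a_i^*)^2+B_k(b_k^*)^2$. The same splitting and Cauchy–Schwarz give, for every $y\in\mathbb R^{I_k}$,

$$\sum_{i\in I_k}\lambda^*_{v_i}y_i\le\sum_{i\in I_k}a_i^*y_i+B_kb_k^*\|y\|_\infty\le\sqrt{V_k\big(\|y\|_2^2+B_k\|y\|_\infty^2\big)}.\tag{A1}$$

## Appendix B

Fix $x$, $g$, $h>0$ and $w\in W$. Let $x^+=\operatorname{proj}_W(x-h(g+\zeta))$ with $\mathbb E\zeta=0$. Then

$$\mathbb E\langle g,x^+-w\rangle\le\frac{\mathbb E\big[\|x-w\|^2-\|x^+-w\|^2-\|x^+-x\|^2\big]}{2h}+h\,\mathbb E\|\zeta\|^2.\tag{A2}$$

Indeed, the projection inequality bounds $\mathbb E\langle g+\zeta,x^+-w\rangle$ by the fraction. Moreover, $x^+$ is within $h\|\zeta\|$ of the nonrandom point $\operatorname{proj}_W(x-hg)$, so $-\mathbb E\langle\zeta,x^+-w\rangle\le h\,\mathbb E\|\zeta\|^2$.

**Proof of Lemma 4.** Condition on the past. Let $\operatorname{avg}$ denote the average over $k\ge0$ and $0\le j<E$ with weights $\tau_k/E$. Put

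$$g=\operatorname{avg}\nabla\hat F_k(y_j^k),\qquad \mathcal D=\operatorname{avg}\|y_j^k-w_{t-1}\|^2.$$

Then $w_t=\operatorname{proj}_W(w_{t-1}-h(g+\zeta))$, and $\mathbb E\|\zeta\|^2=G^2P/p_t$ by (5). Smoothness and strong convexity at the points $y_j^k$ give

$$\begin{aligned}\Delta_t&\le\langle g,w_t-\hat w\rangle+\operatorname{avg}\Big[\frac L2\|w_t-y_j^k\|^2-\frac\mu2\|y_j^k-\hat w\|^2\Big]\\&\le\langle g,w_t-\hat w\rangle+L\|w_t-w_{t-1}\|^2-\frac\mu4\|w_{t-1}-\hat w\|^2+\frac{3L}2\mathcal D.\end{aligned}$$

By (A2) and $L\le1/(2h)$,

$$\mathbb E\Big[\Delta_t+\frac{\|w_t-\hat w\|^2}{2h}\Big]\le(1-\alpha)\frac{\|w_{t-1}-\hat w\|^2}{2h}+\frac{hG^2P}{p_t}+\frac{3L}2\mathcal D.$$

If $E=1$, then $\mathcal D=0$. Otherwise $W=\mathbb R^d$, and (F1) gives $\|y_j^k-w_{t-1}\|\le j\eta\|\nabla\hat F_k(w_{t-1})\|$. All the gradients $\nabla\hat F_k$ lie within $G$ of $\nabla r$, so

$$\sum_k\tau_k\|\nabla\hat F_k(w_{t-1})\|^2\le\|\nabla\hat F(w_{t-1})\|^2+G^2\le2L\Delta_{t-1}+G^2.$$

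Since $\frac1E\sum_{j<E}j^2\le E(E-1)/3$, in both cases $\frac{3L}2\mathcal D\le\frac14\Delta_{t-1}+\frac12\Psi$. The lemma follows from $\frac14\le\frac13(1-\alpha)$. □

**Proof of Lemma 5.** Condition on the past, drop the index $j$, and put $m=(1-q)\xi+qy$. Then $(1-q)x+qm=y$, so

$$x^+-y=q(\xi^+-m)=(1-q)(x-y)+q(w_H-y)+q(\xi^+-w_H).$$

Smoothness, strong convexity and $Lq^2=\mu$ give

$$H(x^+)\le(1-q)H(x)+qH(w_H)-\frac{q\mu}2\|y-w_H\|^2+q\langle\nabla H(y),\xi^+-w_H\rangle+\frac\mu2\|\xi^+-m\|^2.$$

Bound the inner product by (A2), with starting point $m$ and step $q/\mu$. The noise contributes $(q^2/\mu)\,\mathbb E\|\zeta\|^2=\mathbb E\|\zeta\|^2/L$. To finish, use $\|m-w_H\|^2\le(1-q)\|\xi-w_H\|^2+q\|y-w_H\|^2$. □

## Appendix C

**Proof of Lemma 6.** Write $\|A\|_{L^2}=(\mathbb E\|A\|^2)^{1/2}$ and $\sigma=G\sqrt{V/(1-2\gamma)}$. Note that $Ga_i\le G\sqrt Q\le\sigma$. By (8),

$$\psi=Z+\sum_ia_i\psi_i-\sum_ce_c\nabla f_c,\qquad\psi_i=\nabla f(\cdot;z_i)-\nabla f_{v_i}.$$

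The vectors $Z$ and $\psi_i(w^*)$ are independent and centered, so $\|\psi(w^*)\|_{L^2}\le\sigma$. By (F3), $\|w_H-w^*\|_{L^2}\le\sigma/\mu$.

Put $\phi_i(w)=\psi_i(w)-\psi_i(w^*)$. By (F2), both $\phi_i$ and $\nabla f_c$ are $L$-Lipschitz. Hence

$$\|\psi(w_H)\|_{L^2}\le\sigma+\kappa\sigma\beta+\Big\|\sum_ia_i\phi_i(w_H)\Big\|_{L^2}.$$

We bound the last term by a second-moment stability argument of the kind used in [23]. Let $w^i$ minimize $H$ over $W$ with record $i$ blanked, and define $w^{ij}$ likewise with records $i$ and $j$ blanked. The vector $Z$ is kept fixed. By (F3),

$$\|w_H-w^i\|\le Ga_i/\mu,\qquad\|w^i-w^{ij}\|\le Ga_j/\mu.$$

Set $A_i=\phi_i(w^i)$ and $A_i^j=\phi_i(w^{ij})$. Then $\|A_i\|_{L^2}\le2\kappa\sigma$, and

$$\Big\|\sum_ia_i\big(\phi_i(w_H)-A_i\big)\Big\|\le\kappa GQ\le\kappa\sigma\sqrt Q.$$

Given $Z$ and all records except $z_i$, both $A_i$ and $A_i^j$ have mean zero, while $A_j^i$ is fixed. The same holds with $i$ and $j$ exchanged. Thus, for $i\ne j$,

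$$\mathbb E\langle A_i,A_j\rangle=\mathbb E\langle A_i-A_i^j,\,A_j-A_j^i\rangle\le\kappa^2G^2a_ia_j.$$

It follows that $\mathbb E\|\sum_ia_iA_i\|^2\le4\kappa^2\sigma^2Q+\kappa^2G^2Q^2\le5\kappa^2\sigma^2Q$. Altogether,

$$\|\psi(w_H)\|_{L^2}\le\sigma+\kappa\sigma\big(\beta+(1+\sqrt5)\sqrt Q\big)\le\sigma(1+4\kappa\sqrt V).\qquad\square$$

## Appendix D

We first recall a standard decomposition of the Fisher information; compare [9]. The clients' data and coins are initially independent. Given the earlier messages, each new message depends on at most one client, so the clients remain independent given $\Pi$.

Let $S_k$ be the score of client $k$'s data, and put $Y_k=\mathbb E[S_k\mid\Pi]$. The score of $\Pi$ is $\sum_kY_k$. For $k\ne l$, conditional independence gives $\mathbb E\langle Y_k,Y_l\rangle=\mathbb E\langle S_k,S_l\rangle=0$. Therefore

$$\operatorname{tr}\mathcal I(\theta)=\sum_k\mathbb E\|Y_k\|^2.\tag{A3}$$

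**Proof of Lemma 7.** Let $m_i=\lambda^*_{v_i}\theta$, and let $\varphi_i$ have coordinates $(X_{ij}-m_{ij})/(1-m_{ij}^2)$. Then $S_k=\sum_{i\in I_k}\lambda^*_{v_i}\varphi_i$. For random vectors, use the inner product $(A,A')=\frac1d\mathbb E\langle A,A'\rangle$ and its norm $|\cdot|$. The $\varphi_i$ are orthogonal, and $|\varphi_i|^2\le K$.

*One record.* Let $i\in I_k$, and let $X_{-i}$ denote all other records of all clients. Mutual information is at most the mean relative entropy to any reference law. Taking as reference the law of $\Pi$ with record $i$ blanked gives

$$I(X_i;\Pi\mid X_{-i})\le\rho_k.\tag{A4}$$

The coordinates of $X_i$ are independent of each other and of $X_{-i}$, so $\sum_jI(X_{ij};\Pi,X_{-i})\le\rho_k$. Pinsker's inequality in each coordinate yields

$$\mathbb E\big\|\mathbb E[X_i\mid\Pi,X_{-i}]-m_i\big\|^2\le2\rho_k.$$

Put $\hat\varphi_i=\mathbb E[\varphi_i\mid\Pi,X_{-i}]$. The last bound and $|\hat\varphi_i|\le|\varphi_i|$ give

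$$|\hat\varphi_i|^2\le K^2/\max\{1,B_k\}.$$

*One client.* Put $y_i=(Y_k,\varphi_i)$ for $i\in I_k$, so that

$$|Y_k|^2=(Y_k,S_k)=\sum_{i\in I_k}\lambda^*_{v_i}y_i.$$

Choose $i$ with $|y_i|=\|y\|_\infty$, and remove from $Y_k$ its projections on the client's other records:

$$Y'=Y_k-\sum_{l\in I_k\setminus\{i\}}\frac{y_l}{|\varphi_l|^2}\,\varphi_l.$$

The vector $Y'$ is a function of $(\Pi,X_{-i})$. Hence $y_i=(Y',\varphi_i)=(Y',\hat\varphi_i)$, and Cauchy–Schwarz gives $|Y'|^2\ge K^{-2}\max\{1,B_k\}\,y_i^2$. By Pythagoras,

$$|Y_k|^2=\sum_{l\ne i}\frac{y_l^2}{|\varphi_l|^2}+|Y'|^2\ge\frac\chi{K^2}\big(\|y\|_2^2+B_k\|y\|_\infty^2\big).$$

With (A1), this gives $|Y_k|^4\le V_kK^2|Y_k|^2/\chi$, that is, $|Y_k|^2\le K^2V_k/\chi$. Since $\sum_kV_k\le V^*$, the lemma follows from (A3). □

## References

1. McMahan, B.; Moore, E.; Ramage, D.; Hampson, S.; Agüera y Arcas, B. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
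2. Li, X.; Huang, K.; Yang, W.; Wang, S.; Zhang, Z. On the convergence of FedAvg on non-IID data. ICLR, 2020.
3. Hsu, T.-M.H.; Qi, H.; Brown, M. Federated visual classification with real-world data distribution. *arXiv* **2020**, arXiv:2003.08082.
4. Listo Zec, E.; Breitholtz, A.; Johansson, F.D. Overcoming label shift with target-aware federated learning. *arXiv* **2024**, arXiv:2411.03799.
5. Tan, Q.; Wu, S.; Tao, Y. Privacy-enhanced federated learning for non-IID data. *Mathematics* **2023**, *11*, 4123.
6. Lowy, A.; Razaviyayn, M. Private federated learning without a trusted server: Optimal algorithms for convex losses. ICLR, 2023; arXiv:2106.09779.
7. Gao, C.; Lowy, A.; Zhou, X.; Wright, S.J. Private heterogeneous federated learning without a trusted server revisited: Error-optimal and communication-efficient algorithms for convex losses. ICML, 2024; arXiv:2407.09690.
8. Auddy, A.; Peng, X.; Paul, S. Statistical limits and efficient algorithms for differentially private federated learning. *arXiv* **2026**, arXiv:2605.18656.
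9. Cai, T.T.; Li, Y. A van Trees lower bound for fully interactive differentially private federated learning. *arXiv* **2026**, arXiv:2605.19813.
10. Dong, J.; Su, W.J.; Zhang, L. A central limit theorem for differentially private query answering. NeurIPS, 2021.
11. Wei, Y.; Bienstock, A.; Polychroniadou, A. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. *arXiv* **2026**, arXiv:2606.08681.
12. Kairouz, P.; McMahan, B.; Song, S.; Thakkar, O.; Thakurta, A.; Xu, Z. Practical and private (deep) learning without sampling or shuffling. ICML, 2021.
13. Bun, M.; Steinke, T. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.
14. Chaudhuri, S.; Courtade, T.A. Mean estimation under heterogeneous privacy: Some privacy can be free. ISIT, 2023.
15. Kuru, N.; Birbil, Ş.İ.; Gürbüzbalaban, M.; Yıldırım, S. Differentially private accelerated optimization algorithms. *SIAM J. Optim.* **2022**, *32*, 795–821.
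16. Stich, S.U. Unified optimal analysis of the (stochastic) gradient method. *arXiv* **2019**, arXiv:1907.04232.
17. Nesterov, Y. *Introductory Lectures on Convex Optimization*; Kluwer: Boston, MA, USA, 2004.
18. Chaudhuri, K.; Monteleoni, C.; Sarwate, A.D. Differentially private empirical risk minimization. *J. Mach. Learn. Res.* **2011**, *12*, 1069–1109.
19. Murata, T.; Suzuki, T. DIFF2: Differential private optimization via gradient differences for nonconvex distributed learning. ICML, 2023.
20. Hardt, M.; Recht, B.; Singer, Y. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.
21. Gill, R.D.; Levit, B.Y. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* **1995**, *1*, 59–79.
22. Donoho, D.L. Statistical estimation and optimal recovery. *Ann. Statist.* **1994**, *22*, 238–270.
23. Feldman, V.; Vondrák, J. Generalization bounds for uniformly stable algorithms. NeurIPS, 2018.
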